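# A sharp evaluation threshold for deterministic methods for a system of generalized variational inequalities in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ke and Ma solved a system of two generalized relaxed cocoercive variational inequalities by a projection method with an implicit step, under a condition of the form $\kappa<1$. We show that, in an infinite-dimensional Hilbert space, $\kappa$ is the best linear factor that their six contraction constants can guarantee for a deterministic method, per evaluation of the coupling mappings. An explicit method attains it. We then determine how often the two inner mappings must be evaluated to attain this factor on the class defined by the Lipschitz estimates in their proof. For deterministic methods that choose their calls adaptively, the critical average number of evaluations of each inner mapping is an explicit real number $M$. If the order of the calls is prescribed, it is $\lceil M\rceil$. Except at special parameter values, a randomized method attains the factor in mean square with fewer than $M$ evaluations on average.

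**MSC:** 90C33; 65K15; 68Q17

**Keywords:** generalized variational inequalities; projection methods; inner iterations; oracle complexity; lower bounds

## 1 Introduction

Projection methods for systems of variational inequalities were developed in [2–6], and work on them continues [8]. These papers give sufficient conditions for convergence. The method of Ke and Ma [1] treats a system with six mappings, but each of its iterations requires the exact solution of a nonlinear equation. We determine how far its rate can be improved, and how much work must replace the implicit step if the best rate is to be reached.

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set and $P_C$ the metric projection. In all lower bounds $H$ is infinite-dimensional. Given $\lambda,\mu>0$, $g_i:C\to C$ and $f_i,T_i:C\to H$, put $F_1=f_1-\lambda T_1$ and $F_2=f_2-\mu T_2$. We call the $F_i$ the *coupling* mappings and the $g_i$ the *inner* mappings. The problem is to find $w^*=(x_1^*,x_2^*)\in C\times C$ with

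$$\langle g_i(x_i^*)-F_i(x_{3-i}^*),\,x-g_i(x_i^*)\rangle\ge0,\qquad x\in C,\quad i=1,2.\tag{1.1}$$

In projection form this reads

$$g_1(x_1^*)=P_CF_1(x_2^*),\qquad g_2(x_2^*)=P_CF_2(x_1^*).\tag{1.2}$$

In [1] the $T_i$ have two arguments, but the Lipschitz condition used there makes them independent of the second; compare [7].

Suppose that $S$ is $\beta$-Lipschitz and relaxed $(\gamma,\delta)$-cocoercive, that is,
$$\langle Sx-Sy,x-y\rangle\ge-\gamma\|Sx-Sy\|^2+\delta\|x-y\|^2$$
with $\gamma,\delta>0$. For $t>0$, the mapping $I-tS$ is then Lipschitz with constant

$$\sqrt{1-2t\delta+2t\gamma\beta^2+t^2\beta^2}.\tag{1.3}$$

Ke and Ma use their hypotheses on the six mappings only through the resulting estimates

$$\begin{aligned}
&\operatorname{Lip}(I-\lambda T_1)\le\theta_1,&&\operatorname{Lip}(I-g_1)\le\theta_2,&&\operatorname{Lip}(I-f_1)\le\theta_3,\\
&\operatorname{Lip}(I-\mu T_2)\le\theta_4,&&\operatorname{Lip}(I-g_2)\le\theta_5,&&\operatorname{Lip}(I-f_2)\le\theta_6.
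\end{aligned}\tag{1.4}$$

Write $a_1=\theta_2$, $a_2=\theta_5$, $p_1=\theta_1+\theta_3$ and $p_2=\theta_4+\theta_6$, so that $\operatorname{Lip}F_i\le p_i$. We always assume

$$0<a_i<1,\qquad 0<\kappa:=\kappa_1\kappa_2<1,\qquad\text{where }\kappa_i=\frac{p_i}{1-a_i}.\tag{1.5}$$

The condition on $\kappa$ is condition (6) of [1, Theorem 3.1]. Estimate (3.15) of that paper gives at best the factor $a_1+(1-a_1)\kappa$ per iteration.

Our results are as follows, with $M_i=M(a_i,\kappa)$ as in Definition 2.2.

1. An explicit method has factor $\kappa$ per evaluation of the $F_i$. No deterministic method guarantees a smaller factor in terms of $\theta_1,\dots,\theta_6$, even under the relaxed cocoercivity hypotheses of [1].
2. On the class (1.4), the factor $\kappa$ is attained deterministically if each $g_i$ may be evaluated more than $M_i$ times per evaluation of $F_i$, on average. If either allowance is below $M_i$, every deterministic method has a strictly larger factor.
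3. For a prescribed order of evaluations, the necessary and sufficient allowance is $\lceil M_i\rceil$.
4. Except at special parameter values, randomization lowers the allowance below $M_i$.

For example, let $a_1=a_2=\kappa=1/2$. The implicit method of [1] guarantees the factor $3/4$. To reach $1/2$, a prescribed order needs $2$ evaluations of each $g_i$ per iteration. The threshold for adaptive deterministic methods is $135/71$, and a randomized method needs at most $73/40$.

The effect of inexact inner solves on particular outer iterations is a classical subject [9, 10]. Sliding methods and related results count calls to different oracles separately, up to constant or logarithmic factors [11, 12]. Exact complexity results are known for a single contraction [14, 15]. To our knowledge, an exact threshold for methods that distribute their calls adaptively between oracles has not been obtained before.

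Several of our tools are standard. Resisting oracles and shift operators are familiar from [13–15]. Adding quadratic inequalities and completing the square comes from set-membership estimation [16] and the quadratic-constraint analysis of algorithms [17]. Random skipping of an oracle call appears in [18].

The sharpness of $M_i$ is proved for the class (1.4). We do not claim it for the smaller class obtained by fixing all the cocoercivity constants.

## 2 Preliminaries

The letter $K$ denotes positive constants that depend only on the numerical parameters.

**Definition 2.1** Let $\mathcal K$ be the class of solvable problems (1.1) that satisfy (1.4). A *deterministic method* knows $C$, the numerical parameters and a starting point $w^0\in C\times C$. At each step it evaluates one of $g_1,g_2,F_1,F_2$ at a point of $C$. An evaluation of $F_i$ returns both $f_i$ and $T_i$ at that point. The mapping, the point and the final output $\hat w$ are arbitrary functions of the earlier answers. The method has *prescribed order* if the sequence of mappings is fixed in advance.

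For real $m_1,m_2\ge0$, consider methods that evaluate each $F_i$ at most $n$ times and each $g_i$ at most $m_in$ times. Let $E_n(m_1,m_2)$ be the infimum of the numbers $E$ for which one of them guarantees
$$\|\hat w-w^*\|\le E\|w^0-w^*\|$$
on $\mathcal K$. Define $E_n^{\rm pre}(m_1,m_2)$ in the same way for prescribed order.

**Definition 2.2** For $a,\kappa\in(0,1)$ put

$$A=\frac a{1-a},\quad \varepsilon=\frac{(1-a)^2(1-\kappa^2)}a,\quad c(\sigma)=1+\varepsilon(1+\sigma),\quad \varphi(\sigma)=\frac{1+\sigma}{c(\sigma)}.$$

Let $\sigma_j=\varphi^j(0)$, where powers denote iteration. The fixed points $\sigma_-<0<\sigma_+$ of $\varphi$ solve $\varepsilon\sigma(1+\sigma)=1$. Since $\varphi'=c^{-2}\in(0,1)$ on $[0,\infty)$, the $\sigma_j$ increase to $\sigma_+$ with decreasing increments. Also $\varepsilon A(1+A)=1-\kappa^2$, so $A<\sigma_+$. Hence there are a unique integer $k\ge0$ and a unique $\tau\in(0,\sigma_1]$ with

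$$\sigma_k<A\le\sigma_{k+1},\qquad\varphi^k(\tau)=A.$$

If $k=0$, set $M(a,\kappa)=1$. If $k\ge1$, set

$$\psi(\sigma)=\frac{(A-\sigma)(A-\varphi^k(\sigma))}{\varphi^k(\sigma)-\sigma},\qquad \psi_+=\psi(0)>0,\qquad\psi_-=\min_{[0,\sigma_1]}\psi=\psi(\bar\sigma)\le0,$$

$$M(a,\kappa)=k+\frac{\psi_+}{\psi_+-\psi_-}.\tag{2.1}$$

In both cases $\lceil M\rceil=k+1$.

For $z=(x,v)\in H^2$ define

$$Q_\sigma(z)=\|x\|^2+\varepsilon^{-1}\|x-v\|^2+\sigma(\|x\|^2-\|v\|^2).$$

Expanding squares gives

$$\frac{\|x-av\|^2}{(1-a)^2}=\|x\|^2+\frac{1-\kappa^2}{\varepsilon}\|x-v\|^2+A(\|x\|^2-\|v\|^2)=Q_A(z)-\frac{\kappa^2}\varepsilon\|x-v\|^2.\tag{2.2}$$

Let $r\in(0,1)$ solve $\varepsilon=(1-r)^2/r$, so that $\sigma_+=r/(1-r)$ and $\sigma_-=-1/(1-r)$. With $z^+=(v-rx)/\sqrt{1-r^2}$ and $z^-=(x-rv)/\sqrt{1-r^2}$ we have

$$\|v\|^2-\|x\|^2=\|z^+\|^2-\|z^-\|^2,\qquad Q_\sigma(z)=(\sigma_+-\sigma)\|z^+\|^2+(\sigma-\sigma_-)\|z^-\|^2.\tag{2.3}$$

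Thus $Q_\sigma$ is positive definite for $0\le\sigma<\sigma_+$.

In the next two lemmas, $N:H\to H$ is nonexpansive and $z^*=(x^*,Nx^*)$ is any point of its graph. For each $y\in H$, the function
$$q_y(x,v)=\|v-Ny\|^2-\|x-y\|^2$$
satisfies $q_y(z^*)\le0$.

**Lemma 2.1** *Let $0\le\sigma<\sigma'\le\varphi(\sigma)$ and $z_0=(y,u)$. Put*

$$e=Ny-u,\qquad\beta=\frac{\sigma'-\sigma}{\varphi(\sigma)-\sigma},\qquad z_1=z_0+\beta\,(e/c(\sigma),\,e).$$

*Then, for all $z\in H^2$,*

$$Q_{\sigma'}(z-z_0)+(\sigma'-\sigma)q_y(z)=Q_\sigma(z-z_1)+(\sigma'-\sigma)(1-\beta)\|e\|^2.$$

*In particular, $Q_\sigma(z^*-z_1)\le Q_{\sigma'}(z^*-z_0)$.*

*Proof* The matrix of $Q_\sigma$ maps $(1/c(\sigma),1)$ to $(0,\varphi(\sigma)-\sigma)$. Hence, if $z-z_0=(x,v)$, both sides equal $Q_\sigma(x,v)+(\sigma'-\sigma)(\|e\|^2-2\langle v,e\rangle)$. □

We call the passage from $z_0$ to $z_1$ a *step from $\sigma'$ to $\sigma$*. It costs one evaluation of $N$.

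**Lemma 2.2** *From $z_0\in H^2$ one can compute a point $z'$ in each of the following ways.*

*(i) With $k+1$ evaluations of $N$, one obtains $Q_0(z^*-z')\le Q_A(z^*-z_0)$.*

*(ii) With $k$ evaluations, followed by one more with probability $\tau/\sigma_1$, one obtains the same inequality in expectation.*

*(iii) Let $k\ge1$. After $k$ evaluations one knows a number $R$ with $0\le R\le KQ_A(z^*-z_0)$. One may then stop or make one more evaluation, and obtains*

$$Q_0(z^*-z')\le Q_A(z^*-z_0)+\begin{cases}\psi_+R&\text{if one stops},\\ \psi_-R&\text{if one continues}.\end{cases}$$

*Proof* Make $k$ steps along $A=\varphi^k(\tau),\varphi^{k-1}(\tau),\dots,\tau$, ending at $z_k$. Then

$$Q_\tau(z^*-z_k)\le Q_A(z^*-z_0).\tag{2.4}$$

For (i), add a step from $\tau$ to $0$. For (ii), add a step from $\sigma_1$ to $0$ with probability $\tau/\sigma_1$, and otherwise return $z_k$. The claim follows from $Q_\tau=(1-\tau/\sigma_1)Q_0+(\tau/\sigma_1)Q_{\sigma_1}$.

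For (iii), let $y_1,\dots,y_k$ be the query points. Give them weights $\pi_j$ that sum to one and are proportional to the corresponding decrements of $\sigma$. Put $\bar q=\sum\pi_jq_{y_j}$ and

$$G_\sigma(z)=Q_A(z-z_0)+(A-\sigma)\bar q(z),\qquad0\le\sigma\le\sigma_1.$$

The quadratic part of $G_\sigma$ is $Q_\sigma$. Therefore $G_\sigma(z)=Q_\sigma(z-z(\sigma))-\Pi(\sigma)$, where $z(\sigma)$ and $\Pi(\sigma)$ can be computed from the answers. Since $\bar q(z^*)\le0$,

$$Q_\sigma(z^*-z(\sigma))\le Q_A(z^*-z_0)+\Pi(\sigma).\tag{2.5}$$

All $k$ steps have $\beta=1$. Summing the identities of Lemma 2.1 gives $G_\tau(z)=Q_\tau(z-z_k)$, so $\Pi(\tau)=0$.

Let $o=\sum\pi_j(y_j,Ny_j)$. Then $\bar q(z)=\|(z-o)^+\|^2-\|(z-o)^-\|^2-D$, where

$$D=\frac12\sum_{j,l}\pi_j\pi_l\big(\|y_j-y_l\|^2-\|Ny_j-Ny_l\|^2\big)\ge0.$$

Minimizing $G_\sigma$ in the coordinates (2.3) gives

$$\frac{\Pi(\sigma)}{A-\sigma}=D+\frac U{\sigma-\sigma_-}-\frac W{\sigma_+-\sigma},$$

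with $U=(A-\sigma_-)\|(o-z_0)^-\|^2$ and $W=(\sigma_+-A)\|(o-z_0)^+\|^2$. The right side vanishes at $\tau$, so for some real $B$ it equals

$$\frac{(\tau-\sigma)(D\sigma+B)}{(\sigma-\sigma_-)(\sigma_+-\sigma)}.$$

Comparing numerators at $\sigma_-$ gives $D\sigma_-+B\ge0$, and hence $B\ge0$.

The Möbius map $\varphi^k$ has fixed points $\sigma_\pm$ and sends $\tau$ to $A$. Consequently

$$\frac{\psi(\sigma)}{A-\sigma}=\frac{b\,(\tau-\sigma)}{(\sigma-\sigma_-)(\sigma_+-\sigma)}$$

for a constant $b$, which is positive because $\psi(0)>0$. Thus $\Pi(\sigma)=\psi(\sigma)(D\sigma+B)/b$. With $R=B/b$ we obtain

$$\Pi(0)=\psi_+R,\qquad\Pi(\bar\sigma)\le\psi_-R.$$

To stop, return $z(0)$. To continue, make a step from $\bar\sigma$ to $0$, starting at $z(\bar\sigma)$. The two inequalities follow from (2.5).

Finally, $G_0$ is a fixed linear combination of $Q_A(z-z_0)$ and $Q_\tau(z-z_k)$. Its minimum $-\psi_+R$ is therefore a fixed quadratic form in $z_k-z_0$, and (2.4) gives the upper bound on $R$. □

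The lower bound rests on a finite-dimensional counterpart of this lemma.

**Definition 2.3** A *pattern of length $j\ge1$* consists of $\rho\ge0$, $\gamma\in[-1,1]$, an index $t\in\{1,\dots,j\}$ and a vector $\xi\in\mathbb R^j$. Put

$$\zeta=\gamma\xi_t,\qquad\eta_1=\rho+\zeta,\qquad\eta_{t+1}=\sqrt{1-\gamma^2}\,\xi_t,\qquad\eta_{i+1}=\xi_i\quad(1\le i\le j,\ i\ne t).$$

A pattern of length $0$ consists of $\rho$ alone, with $\zeta=0$ and $\eta_1=\rho$. The *gain* of a pattern is

$$\Gamma=A(\rho^2+2\rho\zeta)-\sum_{i=1}^j\big[\xi_i^2+\varepsilon^{-1}(\xi_i-\eta_i)^2\big].$$

A *family* contains one pattern of each length $j\ge0$, with gain $\Gamma_j$ and with $\rho$ and $\|\xi\|$ bounded uniformly in $j$. It is *consistent* if the following holds for every $i\ge1$: the patterns of lengths $j\ge i$ have the same $\rho$, and they either all have $t\ge i$ or all have the same $t$ and $\gamma$.

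**Lemma 2.3** *(i) There are a family and $\nu>0$ with $\Gamma_j\ge\nu(k+1-j)$ for all $j$.*

*(ii) There are a consistent family and $\nu>0$ with $\Gamma_j\ge\nu(M-j)$ for all $j$.*

*Proof* For $\sigma\ge0$, the minimum over $\xi$ of $(1+\sigma)\xi^2+\varepsilon^{-1}(\xi-\eta)^2$ is $\varphi(\sigma)\eta^2$, attained at $\xi=\eta/c(\sigma)$. By induction, for given $\xi_0$,

$$\min_{\xi_1,\dots,\xi_j}\Big\{\sum_{i=1}^j\big[\xi_i^2+\varepsilon^{-1}(\xi_i-\xi_{i-1})^2\big]+\sigma\xi_j^2\Big\}=\varphi^j(\sigma)\xi_0^2.\tag{2.6}$$

The minimizer satisfies $\xi_i=\xi_{i-1}/c(\varphi^{j-i}(\sigma))$. It decays geometrically, which gives the uniform bounds for all families below.

(i) Take $\gamma=0$ and $t=1$. For $j\le k$, take $\rho=1$ and the minimizer in (2.6) with $\sigma=0$ and $\xi_0=1$. Its gain is $A-\sigma_j$. For $j>k$, take $\rho=0$ and $\xi=0$. Then $\nu=(A-\sigma_k)/(k+1)$ works.

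(ii) If $k=0$, the family just constructed is consistent. Let $k\ge1$ and $\nu=\psi_+-\psi_-$, so that $\nu(M-j)=\psi_++\nu(k-j)$. Writing $\xi_0=1+\zeta$, consider

$$L_\sigma(\zeta,\xi)=A(1+2\zeta)-\sum_{i=1}^k\big[\xi_i^2+\varepsilon^{-1}(\xi_i-\xi_{i-1})^2\big]+\sigma(\zeta^2-\xi_k^2).$$

By (2.6), its maximum over $\xi_1,\dots,\xi_k$ is
$$(A-\sigma)(2\xi_0-1)-(\varphi^k(\sigma)-\sigma)\xi_0^2.$$
Hence, for $0\le\sigma\le\sigma_1$,

$$\max L_\sigma=\psi(\sigma),\qquad\text{attained with }\ \xi_0=\frac{A-\sigma}{\varphi^k(\sigma)-\sigma}>0.\tag{2.7}$$

Since $L_\sigma$ is affine in $\sigma$, the function $\psi$ is convex on $[0,\sigma_1]$, and $\psi'(\sigma)=\zeta^2-\xi_k^2$ at the maximizer.

For $j=0$, choose $\rho$ with $A\rho^2=\nu M$. For $j\ge1$, take $\rho=1$ and $t=\min\{j,k\}$, and proceed as follows.

*Lengths $1\le j\le k$.* Take $\xi_0=A/\sigma_k$, $\zeta=\xi_0-1$ and the minimizer in (2.6) with $\sigma=0$. Its last entry $\xi_j$ decreases as the length $j$ increases. Convexity and $\psi_-<\psi_+$ give $\psi'(0)<0$, so $|\zeta|<\xi_j$ for $j=k$, and therefore for all $j\le k$. We may thus put $\gamma=\zeta/\xi_j$. The gain is

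$$\Gamma_j=\psi_++(\sigma_k-\sigma_j)\xi_0^2\ge\psi_++(k-j)(\sigma_{k+1}-\sigma_k)\xi_0^2.$$

Using this $\xi_0$ in the maximization of $L_{\bar\sigma}$ gives

$$\psi_-\ge A(2\xi_0-1)-\sigma_{k+1}\xi_0^2=\psi_+-(\sigma_{k+1}-\sigma_k)\xi_0^2.$$

Hence $\Gamma_j\ge\psi_++\nu(k-j)$.

*Lengths $j>k$.* Let $(\zeta,\xi_1,\dots,\xi_k)$ maximize $L_{\bar\sigma}$, and put $d=\xi_k^2-\zeta^2=-\psi'(\bar\sigma)$. Since $\bar\sigma>0$ minimizes $\psi$, we have $d\ge0$, and $d=0$ unless $\bar\sigma=\sigma_1$. Therefore

$$\psi_+\ge L_0(\zeta,\xi)=\psi_-+\bar\sigma d=\psi_-+\sigma_1d,$$

so $\sigma_1d\le\nu$. Put $\gamma=\zeta/\xi_k$, which gives $\eta_{k+1}^2=d$. Choose the remaining $j-k$ entries by (2.6), with $\sigma=0$ and initial value $\eta_{k+1}$. Since $\sigma_{j-k}\le(j-k)\sigma_1$,

$$\Gamma_j=\psi_-+(\sigma_1-\sigma_{j-k})d\ge\psi_--\nu(j-k-1)=\nu(M-j).$$

All patterns with $j>k$ have the same $t$ and $\gamma$, so the family is consistent. □

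## 3 Main results

**Theorem 3.1** *Assume (1.5), let $H$ be infinite-dimensional, and put $M_i=M(a_i,\kappa)$.*

*(a) If $m_i>M_i$ for $i=1,2$, then $E_n(m_1,m_2)\le K\kappa^n$ for all $n$.*

*(b) If $m_i<M_i$ for some $i$, then $\liminf_n E_n(m_1,m_2)^{1/n}>\kappa$.*

*(c) If $m_i\ge\lceil M_i\rceil$ for $i=1,2$, then $E_n^{\rm pre}(m_1,m_2)\le K\kappa^n$ for all $n$. Otherwise $\liminf_n E_n^{\rm pre}(m_1,m_2)^{1/n}>\kappa$.*

*The upper bounds hold in every real Hilbert space.*

*Proof* **Step 1: the method.** The mapping $N_i=a_i^{-1}(I-g_i)P_C$ is nonexpansive on $H$, and each of its values costs one evaluation of $g_i$. Put $z_i^*=(x_i^*,N_ix_i^*)$ and $d_i^*=x_i^*-N_ix_i^*$. The method stores $x_i$ and $d_i$, initially $x_i^0$ and $x_i^0-N_ix_i^0$. A *sweep* does the following for $i=1$ and then for $i=2$.

- Compute $h=P_CF_i(P_Cx_{3-i})$ and $y=(h-a_id_i)/(1-a_i)$.
- Apply Lemma 2.2 with $a=a_i$ to $N_i$ and $z_0=(y,y-d_i)$, obtaining $z'=(x',v')$.
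- Replace $(x_i,d_i)$ by $(x',x'-v')$.

Write $X_i=\|x_i-x_i^*\|^2$ and $D_i=\varepsilon_i^{-1}\|d_i-d_i^*\|^2$, where $\varepsilon_i$ is the value of $\varepsilon$ for $a=a_i$. We have $y-a_i(y-d_i)=h$ and $x_i^*-a_iN_ix_i^*=P_CF_i(x_{3-i}^*)$. Hence (2.2) gives

$$Q_A(z_i^*-z_0)\le\kappa^2D_i+\kappa_i^2X_{3-i}.$$

Let $\Delta_{i,l}$ be the additional term of Lemma 2.2 in sweep $l$. It is $0$ in version (i) and $\psi_\pm R$ in version (iii). With a second index for the sweep,

$$\begin{aligned}
X_{1,l}+D_{1,l}&\le\kappa^2D_{1,l-1}+\kappa_1^2X_{2,l-1}+\Delta_{1,l},\\
X_{2,l}+D_{2,l}&\le\kappa^2D_{2,l-1}+\kappa_2^2X_{1,l}+\Delta_{2,l}.
\end{aligned}\tag{3.1}$$

Thus $V_l=X_{2,l}+D_{2,l}+\kappa_2^2D_{1,l}$ satisfies

$$V_l\le\kappa^2V_{l-1}+\kappa_2^2\Delta_{1,l}+\Delta_{2,l},\qquad V_0\le K\|w^0-w^*\|^2.\tag{3.2}$$

Using version (i) for $n-1$ sweeps proves the upper bound in (c).

**Step 2: the stopping rule.** At the start, compute
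$$\Lambda=\sum_i\|g_i(x_i^0)-P_CF_i(x_{3-i}^0)\|.$$
Then $\Lambda\le K\|w^0-w^*\|$. Conversely,
$$(1-a_i)\|x_i^0-x_i^*\|\le\Lambda+p_i\|x_{3-i}^0-x_{3-i}^*\|,$$
so $\kappa<1$ gives $\|w^0-w^*\|\le K\Lambda$. In particular, the solution is unique. We may assume $\Lambda>0$.

Treat each $i$ separately and omit the index. If $m\ge k+1$, use version (i). Otherwise $M<m<k+1$, so $k\ge1$, and we use version (iii). Fix $\alpha\in(M-k,m-k)$. By (2.1), there is $b>1$ with

$$(1-\alpha)b\psi_++\alpha\psi_-\le0.\tag{3.3}$$

In sweep $l$, let $R_l$ be the value of $R$ divided by $\kappa^{2l}\Lambda^2$. If $R_l\le l^{-2}$, stop after $k$ evaluations. Otherwise assign the sweep to the class $s\in\mathbb Z$ for which $b^s\le R_l<b^{s+1}$. In the $t$th sweep of a class, make the extra evaluation exactly when $\lceil\alpha t\rceil>\lceil\alpha(t-1)\rceil$.

Among the first $t$ sweeps of a class, $\lceil\alpha t\rceil$ make the extra evaluation. By (3.3), their total contribution to $\sum_l\kappa^{-2l}\Delta_l$ is nonpositive. The sweeps outside the classes contribute at most $\psi_+\Lambda^2\sum l^{-2}$. Therefore (3.2) gives $V_l\le K\kappa^{2l}\Lambda^2$.

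The bound on $R$ in Lemma 2.2 now shows that $R_l\le K$ for $i=1$. Then (3.1) gives $X_{1,l}\le K\kappa^{2l}\Lambda^2$, which in turn gives $R_l\le K$ for $i=2$. Hence only $O(\log n)$ classes occur in $n-1$ sweeps, uniformly on $\mathcal K$. The number of evaluations of $g$ is at most $(k+\alpha)n+O(\log n)$, which is at most $mn$ for large $n$. For the finitely many remaining $n$, return $w^0$. This proves (a).

**Step 3: the hard problems.** By symmetry, suppose that the allowance $m=m_1$ is too small, and put $a=a_1$. For (b), use the family of Lemma 2.3(ii) and put $M'=M_1$. For (c), use the family of Lemma 2.3(i) and put $M'=\lceil M_1\rceil$. Thus $m<M'$ and $\Gamma_j\ge\nu(M'-j)$.

We construct a linear $N$ with $\|N\|\le1$, an affine $F$ with $\operatorname{Lip}F\le\kappa(1-a)$, and a point $x^*$ with

$$x^*-aNx^*=F(x^*).\tag{3.4}$$

Then we take

$$C=H,\quad w^0=0,\quad g_1=I-aN,\quad F_1(y)=F(y/\kappa_2),\quad g_2=(1-a_2)I,\quad F_2=p_2I.$$

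Put $f_1=I+(\theta_3/p_1)F_1$ and $\lambda T_1=I-(\theta_1/p_1)F_1$, and define $f_2$ and $T_2$ likewise. This problem belongs to $\mathcal K$ and has the solution $(x^*,\kappa_2x^*)$. Only evaluations of $N$ and $F$ carry information.

Fix integers $j_0,\dots,j_n\ge0$ and orthonormal vectors $e_{l,i}$ for $0\le l\le n$ and $0\le i\le j_l$, together with one more vector $e_{n+1,0}$. The vectors with first index $l$ span *block $l$*. Let $\delta>0$ be small. We define $N$ and $x^*$ block by block, along with numbers $s_l>0$ and $u_l$, starting from $s_0=1$ and $u_0=0$.

In block $l\le n$, use the pattern of length $j=j_l$ and put $\chi=\sqrt{1-\delta^2\rho^2}$. Let $x_0,\dots,x_j$ be the coordinates of the argument of $N$ in this block. Let $u$ be the *carry* received from the preceding block, with $u=0$ for $l=0$. Set

$$\begin{gathered}
y=\frac{s_lx_0+u_lu}{\sqrt{s_l^2+u_l^2}},\qquad v_0=\chi y-\delta\rho\gamma x_t,\qquad v_1=\delta\rho y+\chi\gamma x_t,\\
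v_{t+1}=\sqrt{1-\gamma^2}\,x_t,\qquad v_{i+1}=x_i\quad(1\le i\le j,\ i\ne t).
\end{gathered}\tag{3.5}$$

For $j=0$, omit the second line and the terms with $x_t$. The image under $N$ has coordinates $v_0,\dots,v_j$ in block $l$, and $v_{j+1}$ is the next carry. On block $n+1$, let $N$ act as the identity and discard the carry. On the orthogonal complement of all blocks, let $N=0$. Since

$$\sum_{i=0}^{j+1}v_i^2=y^2+\sum_{i=1}^jx_i^2\le u^2+\sum_{i=0}^jx_i^2,$$

summing over the blocks gives $\|N\|\le1$.

The component $Z_l$ of $x^*$ in block $l$ has coordinates $x_i=\delta s_l\xi_i$ for $i\ge1$. Its coordinate $x_0$ is determined by

$$x_0-av_0=(1-a)s_l,\tag{3.6}$$

where (3.5) is used with $u=u_l$. This equation has a unique solution, because $v_0$ is affine in $x_0$ with slope in $[0,1]$. With these values, put

$$u_{l+1}=v_{j+1},\qquad s_{l+1}^2=\kappa^2\|Z_l\|^2-\sum_{i=1}^j\frac{(x_i-av_i)^2}{(1-a)^2},\tag{3.7}$$

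$$Y_l=\sum_{i=1}^j(x_i-av_i)e_{l,i}+(1-a)s_{l+1}e_{l+1,0}.$$

Step 4 shows that the expression for $s_{l+1}^2$ is positive. Finally, set

$$x^*=\sum_{l=0}^nZ_l+s_{n+1}e_{n+1,0},\qquad F(x)=(1-a)e_{0,0}+\sum_{l=0}^n\frac{\langle x,Z_l\rangle}{\|Z_l\|^2}Y_l.$$

The $Z_l$ are mutually orthogonal, as are the $Y_l$, and $\|Y_l\|=\kappa(1-a)\|Z_l\|$. Hence $F$ has the required Lipschitz constant. Equation (3.4) holds coordinate by coordinate.

**Step 4: the size of the last coordinate.** All error terms here are uniform in $l$, $n$ and the lengths. Let $L=(1+\sup|\eta_{j+1}|)/\kappa$, with the supremum taken over the family. Assume inductively that $|u_l|\le L\delta s_l$. By homogeneity we may take $s_l=1$. Write $B=\rho^2+2\rho\zeta$.

Equations (3.5) and (3.6) first give $x_0=1+O(\delta^2)$. They then give

$$v_0=x_0+\tfrac12(u_l^2-\delta^2B)+O(\delta^4),\qquad x_0^2=1+A(u_l^2-\delta^2B)+O(\delta^4).$$

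Also $v_1=\delta\eta_1+O(\delta^3)$, and $v_i=\delta\eta_i$ for $i\ge2$. Definition 2.3 gives $\sum_{i=1}^j(\xi_i^2-\eta_i^2)=\eta_{j+1}^2-B$. By (2.2), the sum in (3.7) is therefore

$$\delta^2\sum_{i=1}^j\Big[\xi_i^2+\frac{1-\kappa^2}\varepsilon(\xi_i-\eta_i)^2\Big]+Au_{l+1}^2-A\delta^2B+O(\delta^4).$$

Substituting and restoring the scale, we find that $\Phi_l=s_l^2+Au_l^2$ satisfies

$$\Phi_{l+1}=\kappa^2\Phi_l+(1-\kappa^2)\delta^2s_l^2\,\Gamma_{j_l}+O(\delta^4s_l^2).\tag{3.8}$$

In particular, $s_{l+1}^2=(\kappa^2+O(\delta^2))s_l^2$. For small $\delta$ this is positive, $|u_{l+1}|\le L\delta s_{l+1}$, and the induction continues. The $s_l$ decay geometrically, so $\|x^*\|\le K$.

Suppose that $\sum j_l\le mn$. Then $\sum\Gamma_{j_l}\ge\nu(M'-m)n$. The gains are bounded, so taking logarithms in (3.8) gives

$$\log\Phi_{n+1}\ge2(n+1)\log\kappa+(\kappa^{-2}-1)\nu(M'-m)\delta^2n-K\delta^4(n+1).$$

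For a sufficiently small fixed $\delta$, there is thus $\tilde\kappa>\kappa$, independent of $n$ and the lengths, with

$$s_{n+1}\ge K^{-1}\tilde\kappa^{\,n}.\tag{3.9}$$

**Step 5: answering an adaptive method.** Append evaluations of $F$ to the method so that there are exactly $n+1$, the last being made at its output $\hat x_1$. Let $j_l$ be the number of evaluations of $N$ that are preceded by exactly $l$ evaluations of $F$. Then $\sum j_l\le mn$.

Choose $e_{0,0}$ at the start. Choose $e_{l,i}$ at the $i$th of these $j_l$ evaluations, and choose $e_{l+1,0}$ at the $(l+1)$st evaluation of $F$. Each new vector is taken orthogonal to all earlier ones and to all query points so far, including the current one. We check that every answer is determined when it is requested.

At the $(l+1)$st evaluation of $F$, the lengths $j_0,\dots,j_l$ are known. The query is orthogonal to all later blocks. The answer therefore involves only $Z_0,\dots,Z_l$ and $Y_0,\dots,Y_l$, which are known.

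At the $i$th evaluation of $N$ in block $l$, the earlier blocks and the numbers $s_l,u_l$ are known, and $j_l\ge i$. The coordinates $x_i,x_{i+1},\dots$ of the query in block $l$ vanish, as do its coordinates in later blocks. By (3.5), $v_{i+1},\dots,v_{j_l+1}$ vanish, and so does the answer in all later blocks. The values $v_0,\dots,v_i$ depend on the pattern only through $\rho$ and, if $t<i$, through $t$ and $\gamma$. In (b), consistency makes them independent of the eventual value of $j_l$. In (c), $j_l$ is known in advance.

The completed problem therefore reproduces all the answers. Since $\hat x_1\perp e_{n+1,0}$, the error is at least $s_{n+1}$, while $\|w^0-w^*\|\le K$. Now (3.9) proves (b) and the lower bound in (c). □

The next theorem shows that $\kappa$ cannot be improved, even if the inner mappings are free and the hypotheses on the mappings are exactly those of [1].

**Theorem 3.2** *Let $H$ be infinite-dimensional and let $\theta_1,\dots,\theta_6\ge0$ satisfy (1.5). Consider a deterministic method that evaluates $F_1$ at most $n$ times and knows the other mappings completely. There is a problem whose six mappings are relaxed cocoercive and Lipschitz, with constants for which (1.3) gives exactly $\theta_1,\dots,\theta_6$, such that*

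$$\|\hat w-w^*\|\ge\kappa^{n+1}\|w^0-w^*\|>0.$$

*Proof* A *complex structure* is a linear isometry $J$ with $J^2=-I$. It satisfies $\langle Jx,x\rangle=0$. Take $C=H$, $w^0=0$, a unit vector $e_0$ and complex structures $J_1,J_2$, and put

$$\begin{gathered}
g_i=(1-a_i)I,\qquad f_1(x)=x+\theta_3J_1x+(1-a_1)e_0,\qquad\lambda T_1=I-\theta_1J_1,\\
f_2=I+\theta_6J_2,\qquad\mu T_2=I-\theta_4J_2.
\end{gathered}$$

An affine mapping with linear part $sI+s'J$, where $s>0$, multiplies all distances by $\beta=\sqrt{s^2+s'^2}$. It is relaxed $(\gamma,s+\gamma\beta^2)$-cocoercive for every $\gamma>0$, and (1.3) becomes $\sqrt{(1-ts)^2+t^2s'^2}$. This gives the required constants. The solution is

$$x_1^*=\sum_{l\ge0}\kappa^l(J_1J_2)^le_0,\qquad x_2^*=\kappa_2J_2x_1^*.$$

We fix $J_2$ and construct $J_1$ during the run, which we may assume has exactly $n$ queries. To *pair* orthonormal vectors $e,e'$ means to set $J_1e=e'$ and $J_1e'=-e$. After $l$ queries, $J_1$ will be defined on a finite-dimensional subspace $V_l$ that contains those queries, with $J_2e_l\perp V_l$. Start with $V_0=\{0\}$.

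At the next query $y$, choose a unit vector $e_{l+1}$ orthogonal to the $J_2$-invariant subspace generated by $V_l$, $e_l$ and $y$. Pair $J_2e_l$ with $e_{l+1}$. If $y$ has a nonzero component $y'$ orthogonal to the enlarged domain, pair $y'/\|y'\|$ with a unit vector orthogonal to that domain, to $y'$ and to $J_2e_{l+1}$. This defines $V_{l+1}$ and determines the answer.

At the end, let $W$ be the $J_2$-invariant subspace generated by $V_n$, $e_n$ and the two components of $\hat w$. Choose an orthonormal sequence $e_{n+1},J_2e_{n+1},e_{n+2},J_2e_{n+2},\dots$ in $W^\perp$, leaving an infinite-dimensional complement. Pair $J_2e_l$ with $e_{l+1}$ for all $l\ge n$, and extend $J_1$ to a complex structure on $H$.

The vectors $(J_1J_2)^le_0=e_l$ are orthonormal. Hence the component of each $x_i^*$ orthogonal to $W$ has norm $\kappa^{n+1}\|x_i^*\|$, and the claim follows. □

We now give the integer threshold in closed form, and write out the method in its simplest case.

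**Corollary 3.1** *Let $\omega>0$ satisfy $2\cosh\omega=2+\varepsilon$. Then $\lceil M(a,\kappa)\rceil$ is the least integer $j\ge1$ with*

$$\kappa\cosh\big((j+\tfrac12)\omega\big)\ge\cosh(\omega/2).$$

*In particular, $M=1$ exactly when $a\le\kappa/(1+\kappa)$. For fixed $\kappa$,*

$$\lim_{a\to1}(1-a)M(a,\kappa)=\frac{\operatorname{arcosh}(1/\kappa)}{\sqrt{1-\kappa^2}}.$$

*Proof* Put $c_j=\prod_{l<j}c(\sigma_l)$. The identity $c(\varphi(\sigma))=2+\varepsilon-1/c(\sigma)$ gives $c_{j+1}=(2+\varepsilon)c_j-c_{j-1}$, with $c_0=1$ and $c_1=1+\varepsilon$. Hence $c_j=\cosh((j+\frac12)\omega)/\cosh(\omega/2)$.

The function $\Theta(\sigma)=1-\varepsilon\sigma(1+\sigma)$ decreases on $[0,\infty)$. It satisfies $\Theta(\varphi(\sigma))=\Theta(\sigma)/c(\sigma)^2$ and $\Theta(A)=\kappa^2$. Thus $\sigma_j\ge A$ exactly when $\kappa c_j\ge1$. For $j=1$ this is equivalent to $\kappa(1-a)\ge a$. The limit follows from $\omega\sim(1-a)\sqrt{1-\kappa^2}$. □

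**Corollary 3.2** *Assume (1.5) and $a_1,a_2\le\kappa/(1+\kappa)$. With $N_i$ and the initial values of Step 1, let each sweep perform the following for $i=1,2$ in turn:*

$$\begin{gathered}
y=\frac{P_CF_i(P_Cx_{3-i})-a_id_i}{1-a_i},\qquad e=N_iy-y+d_i,\\
x_i\leftarrow y+\frac{a_i}{1-a_i}\,e,\qquad d_i\leftarrow d_i-(1-a_i)(1-\kappa^2)e.
\end{gathered}$$

*On $\mathcal K$, the error after $n$ sweeps is at most $K\kappa^n\|w^0-w^*\|$.*

*Proof* Here $k=0$, and these formulas are the step from $A$ to $0$. Apply (3.1) and (3.2). □

Finally, the restriction to deterministic methods in Theorem 3.1(b) is necessary.

**Corollary 3.3** *Assume (1.5). There is a randomized method with*
$$\mathbb E\|\hat w-w^*\|^2\le K\kappa^{2n}\|w^0-w^*\|^2$$
*on $\mathcal K$ after $n$ sweeps. Each sweep evaluates $F_i$ once and evaluates $g_i$ an expected $k+\tau/\sigma_1$ times, with these quantities computed for $a=a_i$. If $A<\sigma_{k+1}$, then $k+\tau/\sigma_1<M_i$. If also $k\ge1$, then*

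$$k+\tau/\sigma_1<M_i<\lceil M_i\rceil.$$

*Proof* Use Lemma 2.2(ii) with independent coins. Then (3.1) and (3.2) hold in expectation with $\Delta_{i,l}=0$.

Let $A<\sigma_{k+1}$, so that $\tau<\sigma_1$. The comparison is immediate for $k=0$. For $k\ge1$ we have $\psi_-\le\psi(\sigma_1)<0$, so $M<k+1$ and $0<\tau<\bar\sigma$. The function $\psi$ is convex by (2.7). It is rational and not affine, and hence strictly convex. Therefore

$$0=\psi(\tau)<(1-\tau/\bar\sigma)\psi_++(\tau/\bar\sigma)\psi_-,$$

which gives $\tau/\sigma_1\le\tau/\bar\sigma<M-k$. □

**Example 3.1** For $a=\kappa=1/2$ we have $A=1$, $\varepsilon=3/8$, $\sigma_1=8/11$ and $\sigma_2=152/145$. Hence $k=1$, $\tau=3/5$ and

$$\psi(\sigma)=\frac{(1-\sigma)(3-5\sigma)}{8-3\sigma-3\sigma^2}.$$

On $[0,8/11]$ this function decreases from $3/8$ to $-21/512$. Thus $M=135/71$ and $k+\tau/\sigma_1=73/40$, as stated in Section 1.

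We have not determined the exact threshold for randomized methods, or the behaviour of $E_n$ when $m_i$ equals a noninteger $M_i$.
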